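# Pseudolikelihood Is Bahadur Optimal Among Polynomial-Time Estimators in Tensor Ising Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the tensor Curie–Weiss model of order $p\ge3$, the maximum pseudolikelihood estimator (MPLE) is less Bahadur efficient than the maximum likelihood estimator (MLE) when the null parameter is below $\log 2$ and the alternative is large. We show that this loss is exactly the price of polynomial running time. We judge an estimator by the slope that it guarantees over all signed mean-field hypergraphs with the Curie–Weiss free energy. Unless $\mathrm{NP}=\mathrm{RP}$, no polynomial-time estimator that is consistent on bounded-degree hypergraphs guarantees a larger slope than the MPLE, at any null and any alternative above the threshold. Wherever the MPLE falls short of the MLE, it can be improved in polynomial time if and only if $\mathrm{NP}=\mathrm{RP}$. This equivalence extends to the free energy of every mean-field ferromagnet. In contrast, the slope of the MLE is attainable in polynomial time in the Curie–Weiss class with $p=2$, and for every $p$ when no interaction is negative.

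## 1. Introduction

Binary observations on a network often influence one another in groups. The tensor Ising model describes such dependence by an exponential family whose sufficient statistic is a multilinear form of degree $p\ge2$.

In this paper, a *network* $G$ on $[n]$ consists of an integer $d\ge1$ and integer weights $J_e$, indexed by the $p$-subsets $e\subseteq[n]$, with $\sum_{e\ni i}|J_e|\le d$ for every $i$. Its *hyperedges* are the sets with $J_e\ne0$. It is *ferromagnetic* if all $J_e\ge0$. Writing $x_e=\prod_{i\in e}x_i$, the model is
$$
\mathbb P_\beta(x)=\frac{e^{\beta H(x)}}{2^nZ(\beta)},\qquad H(x)=\frac pd\sum_eJ_ex_e,\qquad x\in\{-1,1\}^n .
$$
We add the subscript $G$ when needed. The network is known, and $\beta>0$ is to be estimated from one observation. The complete hypergraph gives the tensor Curie–Weiss model, up to diagonal terms.

The maximum likelihood (ML) estimator $\hat\beta_{\rm ML}$ depends on the intractable constant $Z(\beta)$. Besag's maximum pseudolikelihood (MPL) estimator [5] uses only the local fields $h_i(x)=d^{-1}\sum_{e\ni i}J_ex_{e\setminus i}$, which satisfy $H=\sum_ix_ih_i$. It is
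$$
\hat\beta_{\rm MPL}=\inf\{b\ge0:S_b(x)\le0\},\qquad S_b(x)=\sum_ih_i(x)\big(x_i-\tanh(pb\,h_i(x))\big).
$$
General conditions for its $\sqrt n$-consistency were given by Chatterjee [9] for $p=2$, and by Mukherjee, Son and Bhattacharya [24] for all $p$.

Bahadur [4] compares estimators through the exponential rate at which their $p$-values vanish. For a sequence of networks and $0<\beta_0<\beta$, we define the *slope* of $\hat\beta$ as
$$
\liminf_{n\to\infty}\ -\frac2n\log\mathbb P_{\beta_0}(\hat\beta\ge\beta). \tag{1}
$$
Suppose that $\hat\beta\to\beta$ in $\mathbb P_\beta$-probability, and that (1) is a limit which is continuous in $\beta$. Then (1) is the weak Bahadur slope, at the alternative $\beta$, of the test of $\beta_0$ based on $\hat\beta$. The sample size needed for significance is inversely proportional to it.

Mukherjee, Son, Ghosh and Mukherjee [25] computed both slopes in the Curie–Weiss model. To state their result, let
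$$
I(t)=\tfrac{1+t}2\log(1+t)+\tfrac{1-t}2\log(1-t),\qquad F_{\rm CW}(\beta)=\max_{0\le t\le1}\{\beta t^p-I(t)\},
$$
and let $\beta^*(p)$ be the largest zero of $F_{\rm CW}$. For $\beta>\beta^*(p)$ the maximizer $m=m(\beta)\in(0,1)$ is unique. Put
$$
w=w(\beta)=I(m)/m^p .
$$
Then $\beta^*(p)<w<\beta$, and $w\to\log2$ as $\beta\to\infty$. For $p\ge3$ and $\beta>\beta_0>\beta^*(p)$, the slopes found in [25] are
$$
\text{ML: }\ 2\big[F_{\rm CW}(\beta_0)-(\beta_0-w)m^p\big],\qquad\quad \text{MPL: }\ 2\big[F_{\rm CW}(\beta_0)-(\beta_0-w)_+\,m^p\big]. \tag{2}
$$
So the MPLE loses efficiency exactly in the window $\beta_0<w(\beta)$. For $p=2$ there is no loss in this model. The authors of [25] attribute the window to the functional form of the MPLE, which is very large when the magnetization is near zero. They also treat Erdős–Rényi hypergraphs and ask about more general ones.

This explanation suggests that a better tractable estimator should close the window. We prove that no general-purpose estimator can recover any part of the loss, unless $\mathrm{NP}=\mathrm{RP}$, that is, unless satisfiability has a randomized polynomial-time algorithm.

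Earlier work on efficiency concerns particular estimators or information-theoretic bounds. Comets [11] proved Bahadur optimality of the MLE on lattices. Local efficiency is studied for regular graphs in [30, 12], for inhomogeneous random graphs in [23], and through functional inequalities in [21].

On the computational side, Montanari [22] and Bresler, Gamarnik and Shah [7] showed that recovering parameters from the mean of the sufficient statistic is hard. This does not constrain estimators that see the whole observation. Hardness results for other learning tasks appear in [6, 26]. We know of no earlier result that identifies the best error exponent attainable by polynomial-time estimators in an Ising model.

Sections 2 and 3 state the results, Section 4 proves them, and Section 5 lists open questions. Two analytic lemmas and the hardness construction are proved in the appendices.

### 1.1 Contributions

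1. For $p\ge3$, the best slope that a consistent polynomial-time estimator can guarantee over the Curie–Weiss universality class is the MPL slope in (2), unless $\mathrm{NP}=\mathrm{RP}$ (Theorem 2).
2. A computational barrier holds in the universality class of every mean-field ferromagnet (Theorem 3). The MPLE meets it throughout the window $\beta_0<w(\beta)$ (Theorem 4 and Corollary 1).
3. A truncation of the MPLE attains the ML slope in polynomial time on all ferromagnetic mean-field hypergraphs, and in the signed Curie–Weiss class when $p=2$ (Theorems 1 and 5).

## 2. Theoretical Results for the Curie–Weiss Universality Class

Define the relative codegree
$$
\eta(G)=\frac1d\max_{i\ne j}\sum_{e\ni i,j}|J_e| .
$$
For a function $F$ on $[0,\infty)$, the *universality class* $\mathcal U(F)$ consists of all sequences of networks along which
$$
n\to\infty,\qquad \eta(G)\to0,\qquad n^{-1}\log Z(b)\to F(b)\quad\text{for every }b\ge0 .
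$$
By Lemma 1 below, $\mathcal U(F_{\rm CW})$ contains every sequence of $d$-regular ferromagnetic hypergraphs with $\eta\to0$. The *guaranteed slope* $c_{\hat\beta}(F)=c_{\hat\beta}(F;\beta_0,\beta)$ is the infimum of (1) over $\mathcal U(F)$. If $F$ is differentiable at $\beta$, put
$$
K=F(\beta_0)-F(\beta)+(\beta-\beta_0)F'(\beta).
$$
This is the limiting Kullback–Leibler divergence per spin of $\mathbb P_\beta$ from $\mathbb P_{\beta_0}$. For $F=F_{\rm CW}$ and $\beta>\beta^*(p)$ we have $F'(\beta)=m^p$. The two expressions in (2) are then $2K$ and $2\min\{K,F(\beta_0)\}$.

An *estimator* is a possibly randomized function of $(G,x)$. It is *consistent* if $\hat\beta\to\beta$ in $\mathbb P_\beta$-probability, for every $\beta>0$, along every sequence of networks with $n\to\infty$, fixed $d$, and at least $n$ hyperedges. No rate is required. It is *feasible* if it is consistent and runs in polynomial time.

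The MPLE is consistent by [24, Corollary 2.6]. Moreover, $\min\{\hat\beta_{\rm MPL},n\}$ can be approximated from below to within $1/n$ in polynomial time. Our statements about the MPLE hold equally for this approximation, so we regard the MPLE as feasible.

### 2.1 The Pairwise Case $p=2$

With pairwise interactions, computation costs nothing in this class.

**Theorem 1.** *Let $p=2$. There is a feasible estimator $\tilde\beta$ with $c_{\tilde\beta}(F_{\rm CW})\ge2K$ for all $\beta>\beta^*(2)$ and $0<\beta_0<\beta$.*

### 2.2 The Higher-Order Case $p\ge3$

Our main result is the following.

**Theorem 2.** *Let $p\ge3$, $\beta>\beta^*(p)$ and $0<\beta_0<\beta$. If $\mathrm{NP}\ne\mathrm{RP}$, then*
$$
\max_{\hat\beta\ \mathrm{feasible}}c_{\hat\beta}(F_{\rm CW})\;=\;c_{\hat\beta_{\rm MPL}}(F_{\rm CW})\;=\;2\big[F_{\rm CW}(\beta_0)-(\beta_0-w)_+\,m^p\big].
$$
*The MLE guarantees at least $2K=2[F_{\rm CW}(\beta_0)-(\beta_0-w)m^p]$. If $\mathrm{NP}=\mathrm{RP}$, so does a feasible estimator.*

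**Remark 1.** For $p=3$, $\beta_0=0.68$, $\beta=0.9$ and level $0.01$, the asymptotic sample sizes reported in [25] are $533$ for the MLE and $679$ for the MPLE. If $\mathrm{NP}\ne\mathrm{RP}$, no feasible estimator improves on the second figure throughout the class. The ratio of the two sample sizes diverges as $\beta_0\downarrow\beta^*(p)$. For $\beta_0\le\beta^*(p)<\beta$, the MLE has a positive slope, while no feasible estimator guarantees one.

**Remark 2.** Theorem 2 is a minimax statement about estimators. It does not assert hardness on the complete hypergraph, where the MLE is computable. Nor does it restrict the test that rejects for large $H$, whose statistic is not a consistent estimator. Some consistency requirement is necessary, since a constant estimator can make (1) infinite.

## 3. Theoretical Results for General Hypergraphs

Call $F\not\equiv0$ a *ferromagnetic free energy* if $\mathcal U(F)$ contains a ferromagnetic sequence. Besides $F_{\rm CW}$, examples include the free energies of dense block models. The first result is the computational barrier.

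**Theorem 3.** *Let $p\ge3$, let $F$ be a ferromagnetic free energy, and assume $\mathrm{NP}\ne\mathrm{RP}$. For every feasible estimator $\hat\beta$ there is a single sequence in $\mathcal U(F)$ along which*
$$
\limsup_{n\to\infty}\ -\frac1n\log\mathbb P_{\beta_0}(\hat\beta\ge\beta)\le\min\{K,\,F(\beta_0)\}
$$
*for all $0<\beta_0<\beta$ such that $F$ is differentiable at $\beta$.*

The bound $K$ is Bahadur's classical information bound. The bound $F(\beta_0)$ is the computational one, and it does not grow with $\beta$.

The second result is a matching inequality for the MPLE. Throughout, $\alpha=1/(16p+8)$.

**Theorem 4.** *Let $p\ge3$ and $\beta>\beta^*(p)$. There is $C=C(p,\beta)$ such that, for every network and every $0<\beta_0<\beta$,*
$$
\mathbb P_{\beta_0}(\hat\beta_{\rm MPL}\ge\beta)\le\frac1{Z(\beta_0)}\exp\Big\{n(\beta_0-w)_+\,m^p+Cn\,\eta(G)^\alpha\Big\}.
$$
*Moreover, $c_{\hat\beta_{\rm MPL}}(F)\le2F(\beta_0)$ for every ferromagnetic free energy $F$.*

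The third result describes when the barrier disappears.

**Theorem 5.** *Let $p\ge2$. Along any sequence in any class $\mathcal U(F)$ with $F\not\equiv0$, the MLE has slope at least $2K$ for all $0<\beta_0<\beta$ such that $F$ is differentiable at $\beta$. In each of the following cases, one feasible estimator has the same property on all the stated sequences:*

*(a) all ferromagnetic sequences;*

*(b) all sequences in $\mathcal U(F_{\rm CW})$, if $p=2$;*

*(c) all sequences, if $\mathrm{NP}=\mathrm{RP}$.*

**Corollary 1.** *Let $p\ge3$. Let $F$ be a ferromagnetic free energy that is positive and differentiable at $\beta$, and let $0<\beta_0<w(\beta)$. Then*
$$
c_{\hat\beta_{\rm MPL}}(F)=2F(\beta_0)<2K\le c_{\hat\beta_{\rm ML}}(F).
$$
*A feasible estimator with $c_{\hat\beta}(F)>c_{\hat\beta_{\rm MPL}}(F)$ exists if and only if $\mathrm{NP}=\mathrm{RP}$.*

**Remark 3.** The networks in Theorem 3 are nearly ferromagnetic. After the labels $\pm1$ are interchanged at suitable vertices, their negative weights make up a vanishing fraction of the total weight. By Theorem 5(a), negative weights cannot be excluded altogether.

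### 3.1 Sketch of the Proofs

Starting from Håstad's theorem on linear equations modulo 2 [17], we construct two kinds of networks that are NP-hard to distinguish. The first kind has nearly the free energy $F$. On the second kind, $H$ is so flat that Glauber dynamics mixes rapidly at a prescribed large parameter.

On a flat network, consistency forces the estimator to return a large value on the output of the dynamics. A polynomial-time estimator must therefore do the same on some networks of the first kind. We arrange that this output is spread over $2^ne^{-o(n)}$ configurations of energy $o(n)$. Their null probability is $e^{-o(n)}/Z(\beta_0)$, which gives the bound $F(\beta_0)$.

These configurations play the role of the metastable paramagnetic state of a higher-order ferromagnet, whose relation to hard instances is familiar in physics [15]. It was observed in [18] that pseudolikelihood recovers parameters from metastable samples. Here, insensitivity to metastability is forced on every feasible estimator.

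## 4. Proofs of the Main Results

Extend $H$, $h_i$ and $S_b$ to $\mathbb R^n$ by their formulas. Let $\mathbb P_0$ be the uniform measure, and put
$$
\Phi_G(b)=\frac1n\max_{f\in[-1,1]^n}\Big\{bH(f)-\sum_iI(f_i)\Big\}.
$$
The arithmetic–geometric mean inequality gives $|H(f)|\le\sum_i|f_i|^p$. Hence $\Phi_G\le F_{\rm CW}$. Constant vectors give equality for $d$-regular ferromagnets.

The next two lemmas are proved in Appendix A.

**Lemma 1.** *Let $b,\lambda\ge0$ and $\Xi=bH+\lambda S_\beta$. There is $C=C(p,b,\lambda,\beta)$ such that every network satisfies*
$$
\log\mathbb E_0e^{\Xi}\le\max_{f\in[-1,1]^n}\Big\{\Xi(f)-\sum_iI(f_i)\Big\}+Cn\,\eta(G)^\alpha .
$$
*Moreover, with $C_p$ depending only on $p$,*
$$
\Phi_G(b)\le n^{-1}\log Z(b)\le\Phi_G(b)+C_p(1+b)\,\eta(G)^\alpha. \tag{3}
$$

**Lemma 2.** *Let $p\ge3$, $u>0$ and $m=\tanh u$. Suppose that $k:=um/I(m)>p$, and put $r=k/(p-1)$. There is $t\in(1/k,1)$ such that*
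$$
tI(\tanh v)+(1-t)I(m)(v/u)^r\ge k^{-1}v\tanh v\qquad\text{for all }v\ge0 .
$$

On a ferromagnetic network, $\log Z(b)\le bH(\mathbf 1)$. So every ferromagnetic sequence with $F\not\equiv0$ satisfies
$$
\liminf H(\mathbf 1)/n>0. \tag{4}
$$

### 4.1 Proof of Theorem 3

A *game* with $\ell$ parts consists of a finite set $\Omega$, a sign function $J:\Omega\to\{-1,1\}$, and maps $\pi_j:\Omega\to V_j$ for $j\le\ell$. We require that all fibres of $\pi_j$ have the same size, called the *degree* of part $j$. We identify the game with the form
$$
T(f_1,\dots,f_\ell)=\mathbb E_{\omega\in\Omega}\Big[J(\omega)\prod_jf_j(\pi_j\omega)\Big].
$$
Norms of functions on $V_j$ refer to the uniform probability measure. Let $\operatorname{val}(T)$ be the maximum of $T$ subject to $\|f_j\|_\infty\le1$ for all $j$. It is attained at sign functions. For $i\ne j$, let $\|T\|_{ij}$ be the maximum when the constraints on $f_i,f_j$ are relaxed to $\|f_i\|_2,\|f_j\|_2\le1$. Thus $\operatorname{val}(T)\le\|T\|_{ij}$.

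A small value alone would allow strongly ordered regions on small sets of vertices, which could obstruct sampling. We need the following stronger form of Håstad's theorem, proved in Appendix B.

**Proposition 1.** *Let $p\ge3$ and $\delta\in(0,1)$. There are an integer $D$ and a randomized polynomial-time algorithm that maps a Boolean formula $\varphi$ to a game $T$ with $p$ parts. All parts have degree $D$ and the same size $N\ge|\varphi|$. With probability at least $0.99$:*

- *if $\varphi$ is satisfiable, then $\operatorname{val}(T)\ge1-\delta$;*
- *if $\varphi$ is unsatisfiable, then $\|T\|_{ij}\le\delta$ for all $i\ne j$.*

We combine such a game with a ferromagnetic network $\Gamma$ on $[q]$, with weights $\Gamma_e$ and degree bound $d_\Gamma$. The network $G=T\otimes\Gamma$ has vertex set $(V_1\sqcup\dots\sqcup V_p)\times[q]$, so $n=pNq$. For each $\omega\in\Omega$ and each ordered tuple $z=(z_1,\dots,z_p)$ of distinct elements of $[q]$, add $J(\omega)\Gamma_{\{z_1,\dots,z_p\}}$ to the weight of $\{(\pi_j\omega,z_j):j\le p\}$.

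With $d=D(p-1)!\,d_\Gamma$, this is a network and $\eta(G)\le\eta(\Gamma)$. Writing $x_{j,y}$ for the restriction of $x$ to $V_j\times\{y\}$, we have
$$
\frac{H_G(x)}n=\sum_z\gamma(z)\,T(x_{1,z_1},\dots,x_{p,z_p}),\qquad\gamma(z)=\frac{\Gamma_{\{z_1,\dots,z_p\}}}{(p-1)!\,q\,d_\Gamma}. \tag{5}
$$
The measure $\gamma$ is symmetric, and each of its marginals gives mass at most $1/q$ to every point. Also, $H_\Gamma(g)/q=\sum_z\gamma(z)\prod_jg_{z_j}$.

**Lemma 3.** *Let $G=T\otimes\Gamma$ and $\delta\le1/2$.*

*(i) If $\operatorname{val}(T)\ge1-\delta$, then $\Phi_\Gamma(b)-b\delta\le\Phi_G(b)\le\Phi_\Gamma(b)$ for all $b\ge0$. If also*
$$
H_\Gamma(\mathbf 1)/q\ge2p\,\eta(\Gamma)>0, \tag{6}
$$
*then $G$ has at least $n$ hyperedges.*

*(ii) If $\|T\|_{ij}\le\delta$ for all $i\ne j$, then $|H_G(x)|\le\delta n$ and $\|\nabla^2H_G(x)\|_{\rm op}\le p^2\delta$ for all $x\in\{-1,1\}^n$.*

*Proof.* (i) Let the sign functions $\xi_j$ attain $\operatorname{val}(T)$. For $g\in[-1,1]^q$, put $f_{j,y}=g_y\xi_j$. By (5), $H_G(f)/n=\operatorname{val}(T)H_\Gamma(g)/q$. The averages of $I$ over the coordinates of $f$ and of $g$ agree. Since $H_\Gamma\le q$, the lower bound on $\Phi_G$ follows.

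Under (6), the choice $g=\mathbf 1$ gives $\max H_G\ge p\,\eta(\Gamma)n$. Each hyperedge contributes at most $p\,\eta(G)\le p\,\eta(\Gamma)$ to $H_G$, so there are at least $n$ of them.

For the upper bound, fix $f\in[-1,1]^n$. Let $f_y^*:(0,1)\to[0,1]$ be the decreasing rearrangement of $|f(\cdot,y)|$ under the uniform measure on $V=\bigsqcup_jV_j$. Let $(v_1,\dots,v_p)$ be a uniformly random ordering of $(\pi_1\omega,\dots,\pi_p\omega)$, with $\omega$ uniform. Each $v_j$ is uniform on $V$. With $Y_j=|f(v_j,z_j)|$,
$$
\mathbb E\prod_jY_j=\int_{[0,1]^p}\mathbb P(Y_j>s_j\ \forall j)\,ds\le\int_{[0,1]^p}\min_j\mathbb P(Y_j>s_j)\,ds=\int_0^1\prod_jf^*_{z_j}(\tau)\,d\tau .
$$
By (5) and the symmetry of $\gamma$, it follows that $H_G(f)/n\le\int_0^1H_\Gamma(f^*(\tau))\,d\tau/q$. Also, $n^{-1}\sum_iI(f_i)=\int_0^1q^{-1}\sum_yI(f_y^*(\tau))\,d\tau$. Hence $\Phi_G\le\Phi_\Gamma$.

(ii) The first bound holds because $\gamma$ has total mass at most $1$. For $v\in\mathbb R^n$, differentiating (5) twice gives
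$$
|v^\top\nabla^2H_G(x)v|\le n\delta\sum_{i\ne j}\sum_z\gamma(z)\|v_{i,z_i}\|_2\|v_{j,z_j}\|_2\le\frac{n\delta(p-1)}q\sum_{i,y}\|v_{i,y}\|_2^2 .
$$
The last expression equals $p(p-1)\delta\,v^\top v$. ∎

The signs $\xi_j$ violate at most a fraction $\delta/2$ of the constraints in $\Omega$. They give the relabelling in Remark 3.

We use the following theorem of Anari, Jain, Koehler, Pham and Vuong [1, Theorem 2]. There are absolute constants $A,A'>0$ such that, if $\mathcal H$ is multilinear and $\|\nabla^2\mathcal H(x)\|_{\rm op}\le A$ on $\{-1,1\}^n$, then Glauber dynamics for the measure proportional to $e^{\mathcal H}$ has spectral gap at least $1/(A'n)$.

**Proposition 2.** *Assume $\mathrm{NP}\ne\mathrm{RP}$, and let $\hat\beta$ be feasible. Fix a ferromagnet $\Gamma$ satisfying (6), an integer $B\ge1$, and a rational $\delta\in(0,1/2]$ with $(B+1)p^2\delta\le A$. There are arbitrarily large networks $G=T\otimes\Gamma$, all with the same $d$ and with $\operatorname{val}(T)\ge1-\delta$, such that*
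$$
\mathbb P_{\beta_0}(\hat\beta\ge B)\ge\frac{e^{-(3B+2)\delta n}}{2Z(\beta_0)}\qquad\text{for all }0<\beta_0\le B. \tag{7}
$$

*Proof.* Take $D$ from Proposition 1. This fixes $d$. For a network $G$, let $\tilde H$ be $H$ clipped to $[-\delta n,\delta n]$, and let $\mu\propto e^{(B+1)\tilde H}$. Run Glauber dynamics for $\mu$ for $n^3$ steps, starting from $\mathbb P_0$, and call the result $Y$. Define
$$
\operatorname{acc}(G)=\mathbb P\big(\hat\beta(G,Y)\ge B,\ |H(Y)|\le\delta n\big).
$$
Simulation estimates $\operatorname{acc}(G)$ to within $0.1$, with probability at least $0.99$, in polynomial time.

*Step 1: the inequality $\operatorname{acc}(G)\ge1/2$ implies (7).* Let $\rho=d\mu/d\mathbb P_0$. The initial law is at most $\mu/\min\rho$. Since $\mu$ is stationary, so is the law of $Y$. Therefore
$$
\mathbb P(Y=x)\le2^{-n}\,\frac{\max\rho}{\min\rho}\le2^{-n}e^{2(B+1)\delta n}.
$$
It follows that
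$$
2^{-n}\sum_{x:\,|H(x)|\le\delta n}\mathbb P\big(\hat\beta(G,x)\ge B\big)\ge\tfrac12e^{-2(B+1)\delta n},
$$
where the probability refers to the internal randomness of the estimator. Each $x$ in the sum has $\mathbb P_{\beta_0}(x)\ge2^{-n}e^{-B\delta n}/Z(\beta_0)$. This proves (7).

*Step 2: flat networks are accepted.* Suppose that $G$ is as in Lemma 3(ii) and has at least $n$ hyperedges. The clipping is inactive, so $\mu=\mathbb P_{B+1}$. The chain has nonnegative eigenvalues and spectral gap at least $1/(A'n)$, and $\min_x\mu(x)\ge e^{-O(n)}$. Hence the law of $Y$ is within $o(1)$ of $\mathbb P_{B+1}$ in total variation.

Consistency holds along every sequence of networks with this $d$ and at least $n$ hyperedges, so it holds uniformly over them. Thus $\operatorname{acc}(G)\ge0.9$ once $n$ is large.

*Step 3: the reduction.* Suppose that the proposition fails. By Step 1, $\operatorname{acc}(G)<1/2$ for all sufficiently large $G=T\otimes\Gamma$ with $T$ of degree $D$ and $\operatorname{val}(T)\ge1-\delta$.

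Given $\varphi$, construct $T$ by Proposition 1 and form $G$. Declare $\varphi$ satisfiable exactly when $G$ has at least $n$ hyperedges and the estimate of $\operatorname{acc}(G)$ is below $0.7$. By Lemma 3 and Step 2, the answer is correct with probability at least $0.98$ for all sufficiently long formulas. Hence $\mathrm{NP}\subseteq\mathrm{BPP}$. This implies $\mathrm{NP}=\mathrm{RP}$ [19], a contradiction. ∎

We now prove Theorem 3. Let $(\Gamma_j)$ be a ferromagnetic sequence in $\mathcal U(F)$. By (4), it satisfies (6) for all large $j$. For large $j$, apply Proposition 2 with $\Gamma=\Gamma_j$, $B=j$ and $\delta=j^{-2}$.

The resulting networks have a fixed degree bound for each $j$. By consistency, we can choose one of them, $G_j$, with at least $j$ vertices and with
$$
\mathbb P_b\big(|\hat\beta-b|\le1/j\big)\ge1-1/j \tag{8}
$$
for the first $j$ numbers $b$ in an enumeration of the positive rationals. Lemma 3(i), the bound $\eta(G_j)\le\eta(\Gamma_j)$ and (3) show that $(G_j)\in\mathcal U(F)$. Since $j\ge\beta$ eventually, (7) bounds the limsup in the theorem by $F(\beta_0)$.

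For the bound $K$, take rationals $b'>b>\beta$ and any $y>(F(b')-F(b))/(b'-b)$. Markov's inequality applied to $e^{(b'-b)H}$ gives $\mathbb P_b(H>ny)\to0$. With (8), this yields $\mathbb P_b(\hat\beta\ge\beta,\ H\le ny)\to1$. A change of measure gives
$$
\mathbb P_{\beta_0}(\hat\beta\ge\beta)\ge(1-o(1))\,e^{-(b-\beta_0)ny}\,Z(b)/Z(\beta_0).
$$
So the limsup is at most $F(\beta_0)-F(b)+(b-\beta_0)y$. Let $y$ decrease to the difference quotient, and then let $b,b'\downarrow\beta$. By convexity of $F$, the bound tends to $K$. ∎

### 4.2 Proof of Theorem 4

Put $\theta=p\beta$ and $u=\tanh^{-1}m$. Stationarity of $m$ gives $u=\theta m^{p-1}$. Hence $k=um/I(m)=\theta/w>p$. Take $r>1$ and $t$ from Lemma 2, and set $\lambda=\theta(t-1/k)>0$. We claim that every network satisfies
$$
wH(f)+\lambda S_\beta(f)\le\sum_iI(f_i)\qquad\text{for all }f\in[-1,1]^n. \tag{9}
$$

Write $v_i=\theta|h_i(f)|$. Since $I$ and $\log\cosh$ are convex conjugates,
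$$
\sum_iI(f_i)\ge\theta H(f)-\sum_i\log\cosh v_i. \tag{10}
$$
The power series of $I$ has nonnegative coefficients, so $y\mapsto\log I(e^y)$ is convex. Its tangent at $\log m$ gives $I(f_i)\ge I(m)(|f_i|/m)^k$. By Jensen's inequality and the arithmetic–geometric mean inequality,
$$
\sum_i|h_i(f)|^r\le\sum_i\frac1d\sum_{e\ni i}\frac{|J_e|}{p-1}\sum_{j\in e\setminus i}|f_j|^k\le\sum_j|f_j|^k .
$$
Since $(v_i/u)^r=|h_i(f)|^r/m^k$, we obtain
$$
\sum_iI(f_i)\ge I(m)\sum_i(v_i/u)^r. \tag{11}
$$

Add $t$ times (10) to $1-t$ times (11). Using $\log\cosh v=v\tanh v-I(\tanh v)$ and Lemma 2, we get
$$
\sum_iI(f_i)\ge t\theta H(f)-(t-1/k)\sum_iv_i\tanh v_i .
$$
This is (9), because $\sum_iv_i\tanh v_i=\theta(H(f)-S_\beta(f))$.

On the event $E=\{\hat\beta_{\rm MPL}\ge\beta\}$ we have $S_\beta\ge0$. Lemma 1 and (9) therefore give
$$
\mathbb E_0[1_Ee^{wH}]\le\mathbb E_0e^{wH+\lambda S_\beta}\le e^{Cn\eta^\alpha}.
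$$
If $\beta_0\le w$, Jensen's inequality gives the same bound for $\mathbb E_0[1_Ee^{\beta_0H}]$.

If $w<\beta_0<\beta$, note that $F_{\rm CW}(\beta)=(\beta-w)m^p$. Thus (3) gives $\mathbb E_0e^{\beta H}\le\exp\{n(\beta-w)m^p+Cn\eta^\alpha\}$. Hölder's inequality between the exponents $w$ and $\beta$ yields
$$
\mathbb E_0[1_Ee^{\beta_0H}]\le\exp\{n(\beta_0-w)m^p+Cn\eta^\alpha\}.
$$
Dividing by $Z(\beta_0)$ proves the first assertion.

The second assertion uses the small-magnetization mechanism of [25]. Take a ferromagnetic sequence in $\mathcal U(F)$, and fix $\varepsilon\in(0,1)$ with $\theta\varepsilon^{p-2}\le1/2$. Let $\mathbb Q$ be the law of independent spins with mean $\varepsilon$.

Two terms of $h_i$ are independent under $\mathbb Q$ unless their hyperedges share a vertex other than $i$. So $\operatorname{Var}_{\mathbb Q}h_i\le p\eta$. Also, $(\mathbb E_{\mathbb Q}h_i)^2\le\varepsilon^{2p-2}h_i(\mathbf 1)$. By (4), for some $c_\varepsilon>0$ and all large $n$,
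$$
\mathbb E_{\mathbb Q}S_\beta\ge\mathbb E_{\mathbb Q}\Big[H-\theta\sum_ih_i^2\Big]\ge\tfrac12\varepsilon^pH(\mathbf 1)-\theta p\eta n\ge c_\varepsilon n .
$$
Since $S_\beta\le n$, we get $\mathbb Q(S_\beta>0)\ge c_\varepsilon$. On this event, $H>0$ and $\hat\beta_{\rm MPL}\ge\beta$. As $\mathbb Q\le(1+\varepsilon)^n\mathbb P_0$,
$$
\mathbb P_{\beta_0}(\hat\beta_{\rm MPL}\ge\beta)\ge c_\varepsilon(1+\varepsilon)^{-n}/Z(\beta_0).
$$
Let $n\to\infty$ and then $\varepsilon\downarrow0$. ∎

### 4.3 Proof of Theorem 5

For every $y$, Markov's inequality gives
$$
\mathbb P_{\beta_0}(H\ge ny)\le e^{-(\beta-\beta_0)ny}Z(\beta)/Z(\beta_0). \tag{12}
$$
If $\hat\beta_{\rm ML}\ge\beta$, then $H\ge\mathbb E_\beta H$. Convexity gives $\mathbb E_\beta H/n\to F'(\beta)$, so (12) proves the claim for the MLE.

Let $Q_n$ be the set of fractions with numerator and denominator in $[n]$. Suppose that for every network and every $b\in Q_n$ we can compute, in polynomial time, rational bounds
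$$
L(b)\le n^{-1}\log Z(b)\le U(b).
$$
Suppose also that $U(b)-L(b)\to0$ for each fixed $b$ along the sequences under consideration. Let $\bar\beta(x)$ be the least $b\in Q_n$ for which some $a\in Q_n$ with $a<b$ satisfies
$$
(b-a)H(x)<n\big(L(b)-U(a)\big)-\lceil\sqrt n\rceil. \tag{13}
$$
Set $\bar\beta=\infty$ if there is none. Our estimator is $\tilde\beta=\min\{\hat\beta_{\rm MPL},\bar\beta\}$.

Since $\mathbb E_be^{-(b-a)H}=Z(a)/Z(b)$, the event (13) has $\mathbb P_b$-probability at most $e^{-\sqrt n}$. The same holds under every larger parameter, because $H$ is stochastically increasing in the parameter. Thus $\mathbb P_\beta(\bar\beta\le\beta)\le n^4e^{-\sqrt n}$. With probability tending to one, $|\tilde\beta-\beta|\le|\hat\beta_{\rm MPL}-\beta|$. Hence $\tilde\beta$ is feasible.

Fix rationals $0<a<b<\beta$. For large $n$, the event $\tilde\beta\ge\beta$ forces (13) to fail, so
$$
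\frac Hn\ge\frac{F(b)-F(a)}{b-a}-o(1).
$$
Apply (12) and let $a,b\uparrow\beta$. This shows that $\tilde\beta$ has slope at least $2K$.

It remains to construct $L$ and $U$. We round all bounds outward to precision $1/n$.

(a) On networks with a negative weight, take $L=0$ and $U=b$. On ferromagnets, by (3), it suffices to approximate $\Phi_G(b)$. The maximum defining it may be taken over $[0,1]^n$. Rounding each coordinate down to a multiple of $n^{-2}$ loses at most $p/n$, since $b\le n$.

On this grid the objective is supermodular, because $H$ has nonnegative mixed partial derivatives and the remaining terms are separable. This persists when the values of $I$ are rounded to rationals. A supermodular function on a product of finite chains can be maximized in polynomial time, by submodular minimization over a ring family [27]. See [3] for this use of discretization, and [20] for the computation of $\Phi_G$ when $p=2$.

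(b) We use the Goemans–Williamson algorithm [16] in its standard form for weighted equations $x_ix_j=\pm1$. If a fraction $1-\varepsilon$ of the weight can be satisfied, it satisfies a fraction $1-O(\sqrt\varepsilon)-o(1)$. Repetition makes its failure probability at most $2^{-n^2}$.

Apply it to the equations $x_ix_j=\operatorname{sign}J_{ij}$ with weights $|J_{ij}|$. Let $\xi$ be the output and put $\rho=(H(\xi)/n)_+$. Set
$$
L(b)=F_{\rm CW}(\rho b),\qquad U(b)=F_{\rm CW}(b)+C_p(1+b)\eta^\alpha .
$$
These bounds are always valid by (3), using multiples of $\xi$ for the lower one.

Along a sequence in $\mathcal U(F_{\rm CW})$, we have $\liminf\max H/n\ge F_{\rm CW}(b)/b$ for every $b$. Letting $b\to\infty$ gives $\max H/n\to1$. Hence the total weight is $(1-o(1))nd/2$, and a fraction $1-o(1)$ of it can be satisfied. So $\rho\to1$ outside the failure event.

(c) By Stockmeyer's theorem [28], a sum of efficiently computable nonnegative weights can be approximated within a factor $2$ in randomized polynomial time with an NP oracle. If $\mathrm{NP}=\mathrm{RP}$, the oracle can be simulated. Applied to $Z(b)$, this gives $U-L=O(1/n)$ on all of $Q_n$, with failure probability at most $2^{-n^2}$ after repetition.

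The failure events in (b) and (c) affect neither consistency nor the slope bound. ∎

### 4.4 Proofs of Theorems 1 and 2 and Corollary 1

Theorem 1 is Theorem 5(b).

In Theorem 2, the displayed value equals $2\min\{K,F_{\rm CW}(\beta_0)\}$. The MPLE guarantees at least this value by Theorem 4. If $\mathrm{NP}\ne\mathrm{RP}$, no feasible estimator guarantees more, by Theorem 3. The remaining assertions are contained in Theorem 5.

In Corollary 1, we have $0<F(\beta)\le F_{\rm CW}(\beta)$, so $\beta>\beta^*(p)$. Theorem 4 gives $c_{\hat\beta_{\rm MPL}}(F)=2F(\beta_0)$.

To see that $K>F(\beta_0)$, take a sequence in $\mathcal U(F)$, and let $f$ attain $\Phi_G(\beta)$. The maximizer is interior, so $f_i=\tanh(p\beta h_i(f))$ and $S_\beta(f)=0$. By (9), $\Phi_G(\beta)\le(\beta-w)H(f)/n$. The number $H(f)/n$ is a subgradient of the convex function $\Phi_G$ at $\beta$, so it converges to $F'(\beta)$. Hence $0<F(\beta)\le(\beta-w)F'(\beta)$, and
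$$
K-F(\beta_0)=(\beta-\beta_0)F'(\beta)-F(\beta)\ge(w-\beta_0)F'(\beta)>0 .
$$
The equivalence now follows from Theorems 3 and 5(c). ∎

## 5. Discussion

The window found in [25] marks a limit on all feasible estimators, provided $\mathrm{NP}\ne\mathrm{RP}$. In the Curie–Weiss class with $p\ge3$, the MPLE meets the information bound outside the window and the computational bound inside it. The contrast between $p=2$ and $p\ge3$ has an algorithmic counterpart: nearly satisfiable parity equations can be nearly solved in polynomial time when they involve two variables, and this becomes NP-hard with three.

Three questions remain open here. First, for a general ferromagnetic free energy we have not determined the best feasible slope when $\beta_0>w(\beta)$. Second, our hard networks are worst-case, and one may ask whether the barrier holds for typical sparse Erdős–Rényi hypergraphs with noisy planted signs, under an average-case assumption. Third, Proposition 2 applies at fixed degree, but its constant is shown to be sharp only in the mean-field limit.

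## Appendix A. Proofs of Technical Lemmas

### A.1 Proof of Lemma 1

This is a nonlinear large deviation bound in the sense of Chatterjee and Dembo [10]. We build a net by random sparsification and then apply the minimax argument of Augeri [2]. The case $\eta=0$ is trivial. Put $\tau=\eta^{1/(4p+2)}\in(0,1]$, so that $\tau^{1/4}=\eta^\alpha$.

The function $\chi(h)=h\tanh(p\beta h)$ has bounded first and second derivatives on $\mathbb R$. We have
$$
\partial_j\Xi(x)=\frac1d\sum_{e\ni j}J_e\Big[p(b+\lambda)x_{e\setminus j}-\lambda\sum_{i\in e\setminus j}\chi'(h_i(x))\,x_{e\setminus\{i,j\}}\Big]. \tag{14}
$$
In particular, $|\partial_j\Xi|\le C$ on $[-1,1]^n$.

*Sparsification.* For $x\in[-1,1]^n$, let $\tilde x$ have independent coordinates, with $\tilde x_i=\operatorname{sign}(x_i)/\tau$ with probability $\tau|x_i|$ and $\tilde x_i=0$ otherwise. Then $\mathbb E\tilde x=x$.

Consider any sum $R=d^{-1}\sum_{e\ni j}J_eR_e$, where $R_e$ is multilinear in the variables of $e\setminus j$ with coefficients bounded by $C$. Then $\mathbb ER(\tilde x)=R(x)$ and $|R_e(\tilde x)|\le C\tau^{-p}$. For each $e$, the terms that share a variable with $R_e$ have total weight at most $p\eta d$. Thus $\operatorname{Var}R(\tilde x)\le C\tau^{-2p}\eta$.

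This applies to every $h_i$. It also applies to (14) with the factors $\chi'(h_i(x))$ held fixed. Replacing these factors by $\chi'(h_i(\tilde x))$ costs at most $C\tau^{-p}\max_i\mathbb E|h_i(\tilde x)-h_i(x)|$ in $L^1$. Therefore
$$
\mathbb E|\partial_j\Xi(\tilde x)-\partial_j\Xi(x)|\le C\tau^{-2p}\sqrt\eta=C\tau .
$$

*The net.* Let $\mathcal K$ be the convex hull of $\nabla\Xi([-1,1]^n)$. Any $\zeta\in\mathcal K$ equals $\mathbb E\nabla\Xi(x)$ for some random $x\in[-1,1]^n$. Take $\ell=\lceil\tau^{-1/2}\rceil$ independent copies $x^1,\dots,x^\ell$ and sparsify each. Then
$$
\mathbb E\sum_j\Big|\zeta_j-\frac1\ell\sum_s\partial_j\Xi(\tilde x^s)\Big|\le Cn(\tau+\ell^{-1/2})\le Cn\tau^{1/4}.
$$
The array $(\tilde x^s)_{s\le\ell}$ has at most $\tau\ell n$ nonzero entries in expectation. By Markov's inequality, some realization is within three times both bounds. The number of arrays with at most $3\tau\ell n$ nonzero entries is at most
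$$
\tau^{-3\tau\ell n}(1+2\tau)^{\ell n}\le e^{Cn\tau^{1/4}}.
$$
So $\mathcal K$ has an $\ell^1$-net of radius $Cn\tau^{1/4}$ and cardinality at most $e^{Cn\tau^{1/4}}$.

*Conclusion.* Let $M$ be the maximum in the lemma. For $x\in\{-1,1\}^n$, the mean value theorem and the minimax theorem give
$$
\Xi(x)-M\le\min_{f\in[-1,1]^n}\max_{\zeta\in\mathcal K}\Big\{\langle\zeta,x-f\rangle+\sum_iI(f_i)\Big\}=\max_{\zeta\in\mathcal K}\sum_i(\zeta_ix_i-\log\cosh\zeta_i).
$$
The last sum is $2$-Lipschitz in $\zeta$ for the $\ell^1$ norm. For fixed $\zeta$, its exponential has $\mathbb P_0$-mean one. Summing over the net proves the first assertion.

When $\lambda=0$, the radius of the net is linear in $b$ and its cardinality bound does not involve $b$. This gives the upper bound in (3). The lower bound is the Gibbs variational principle restricted to product measures. ∎

### A.2 Proof of Lemma 2

The function $s(v)=2v/\sinh2v$ decreases strictly from $1$ to $0$, and $\frac d{dv}I(\tanh v)=s(v)\tanh v$. With $\sigma=s(u)$,
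$$
I(m)=\int_0^us(v)\tanh v\,dv>\sigma\log\cosh u=\sigma(k-1)I(m).
$$
Thus $(k-1)\sigma<1$. Define
$$
\kappa=\frac{k-p}{1-(p-1)\sigma},\qquad t=\frac{1+\kappa}k,\qquad c=r-1>0 .
$$
Then $k-p<\kappa<k-1$, so $t\in(1/k,1)$.

Let $\Psi(v)$ be the left side of the desired inequality minus the right side. Then $\Psi(0)=\Psi(u)=0$, and
$$
k\Psi'(v)=C_0v^c-W(v),\qquad W(v)=(1-\kappa s(v))\tanh v,\qquad C_0=(1-t)rm\,u^{-c}>0 .
$$
The choice of $\kappa$ gives $(1-t)r=1-\kappa\sigma$, so $\Psi'(u)=0$. By Rolle's theorem, also $\Psi'(v_1)=0$ for some $v_1\in(0,u)$.

We claim that, on the half-line where $W>0$, the derivative of $W(v)/v^c$ vanishes at most once, and is positive before its zero and negative after it. This derivative has the sign of $\mathcal E-c$, where, with $z=2v$,
$$
\mathcal E=\frac{vW'(v)}{W(v)}=\frac z{\sinh z}+\frac{\kappa(z\coth z-1)}{z^{-1}\sinh z-\kappa}.
$$
Of the two positive functions
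$$
g_1(z)=\frac{z\coth z-1}{z^2}=\sum_{j\ge1}\frac2{z^2+\pi^2j^2},\qquad g_2(z)=\frac{\sinh z-z}{z^3},
$$
the first is decreasing and the second is increasing.

If $\kappa\ge1$, then
$$
\mathcal E=\frac z{\sinh z}+\frac{\kappa\,g_1(z)}{g_2(z)-(\kappa-1)z^{-2}}
$$
is strictly decreasing where $W>0$. The claim follows in this case.

If $\kappa<1$, then $k<p+1$, so $c<2/(p-1)\le1$. This is where we use $p\ge3$. The identity $z\coth z-z/\sinh z=z\tanh(z/2)$ gives
$$
(\mathcal E-c)\,\frac{z^{-1}\sinh z-\kappa}{z^2}=\frac{(1-\kappa)(1-c)}{z^2}+\kappa\,\frac{\tanh(z/2)}z-c\,g_2(z).
$$
The right side is strictly decreasing, which proves the claim in this case too.

The function $W(v)/v^c$ equals $C_0$ at $v_1$ and at $u$. By the claim, it exceeds $C_0$ on $(v_1,u)$ and is below $C_0$ outside $[v_1,u]$. So $\Psi$ increases on $(0,v_1)$, decreases on $(v_1,u)$, and increases on $(u,\infty)$. Since $\Psi(0)=\Psi(u)=0$, we conclude that $\Psi\ge0$. ∎

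## Appendix B. Proof of Proposition 1

Put $k=\lceil12/\delta\rceil$. Choose $\varepsilon>0$ so small that $12k^2\varepsilon\le\delta/2$ and $(1-5\varepsilon)^{p!}\ge1-\delta$.

Håstad's theorem [17] gives a polynomial-time map from $\varphi$ to a list of equations $x_ux_vx_{v'}=J$, each in three distinct sign variables. If $\varphi$ is satisfiable, some assignment satisfies a fraction at least $1-\varepsilon$ of them. Otherwise, no assignment satisfies more than a fraction $1/2+\varepsilon$. By repeating the list, we may assume that it has at least $|\varphi|$ entries.

**Step 1: three parts.** Let $P(x)$ be the average of $Jx_ux_vx_{v'}$ over the list. Let $\Omega_0$ consist of the equations, each with all six orderings of its variables. Let $\pi_j\omega$ be the $j$th variable of $\omega$. These data define a symmetric trilinear form $T_0$ with $T_0(x,x,x)=P(x)$, although the fibres need not have equal sizes.

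In the satisfiable case, $\operatorname{val}(T_0)\ge1-2\varepsilon$. In the unsatisfiable case, $|P|\le2\varepsilon$ on the solid cube, because $P$ is odd and multilinear. With independent uniform signs $\sigma_j$, polarization gives
$$
T_0(f_1,f_2,f_3)=\tfrac16\,\mathbb E\big[\sigma_1\sigma_2\sigma_3\,P(\sigma_1f_1+\sigma_2f_2+\sigma_3f_3)\big].
$$
Hence $\operatorname{val}(T_0)\le9\varepsilon$ in that case.

**Step 2: constant degrees.** This is a version of Trevisan's sparsification [29]. Let all three parts be copies of $V=\Omega_0$. Draw $\omega\in\Omega_0$ uniformly. For $j=1,2,3$, independently draw $\omega_j$ uniformly from $\pi_j^{-1}(\pi_j\omega)$. Record the triple $(\omega_1,\omega_2,\omega_3)$ with sign $J(\omega)$.

Each $\omega_j$ is uniform on $V$. The expected form is $T_0$ applied to fibre averages, so its value is $\operatorname{val}(T_0)$.

Take $D_1|V|$ independent records. By Hoeffding's inequality and a union bound, the empirical form is within $\varepsilon$ of its mean on all sign functions, except with probability $2\cdot8^{|V|}e^{-D_1|V|\varepsilon^2/2}$.

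Every vertex degree has mean $D_1$ and variance at most $D_1$. Within each part, move endpoints from vertices of excess degree to vertices of deficient degree until all degrees equal $D_1$. The expected fraction of altered records is at most $3/\sqrt{D_1}$.

For a large constant $D_1$, with probability at least $0.99$, the sampling error and the altered fraction are both at most $\varepsilon$. The resulting game $T_1$, with index set $\Omega_1$, then has value at least $1-5\varepsilon$ in the satisfiable case and at most $12\varepsilon$ in the unsatisfiable case.

**Step 3: making two parts nearly independent.** We hide one real constraint among $k-1$ trivial ones, in the spirit of Feige and Kilian [14]. Take a $\Delta$-regular multigraph on $V$ whose transition operator $Q$ has norm at most $1/k$ on mean-zero functions, with $\Delta$ depending only on $k$. It can be built in polynomial time by adding loops to a constant-degree expander on $|V|$ vertices [13, Lemma 2.1] and taking a power.

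Define a game $T_2$ as follows. Choose $t\in[k]$, choose $\omega\in\Omega_1$, and choose a directed edge $e_s=(a_s,b_s)$ for each $s\ne t$. All choices are uniform and independent. Put $a_t=\pi_1\omega$ and $b_t=\pi_2\omega$. The sign is $J(\omega)$, and the three vertices are
$$
a\in V^k,\qquad b\in V^k,\qquad\big(t,\ \pi_3\omega,\ (e_s)_{s\ne t}\big).
$$
Each is uniform on its part. The degrees are the constants $kD_1\Delta^{k-1}$, $kD_1\Delta^{k-1}$ and $D_1$.

Conditioning on $t$ and $(e_s)_{s\ne t}$ shows that $\operatorname{val}(T_2)\le\operatorname{val}(T_1)$. Conversely, if $\xi_1,\xi_2,\xi_3$ are optimal signs for $T_1$, the three functions
$$
\prod_s\xi_1(a_s),\qquad\prod_s\xi_2(b_s),\qquad\xi_3(\pi_3\omega)\prod_{s\ne t}\xi_1(a_s)\xi_2(b_s)
$$
attain the same value in $T_2$. So $\operatorname{val}(T_2)=\operatorname{val}(T_1)$.

Let $R$ be the doubly stochastic operator describing the law of $(\pi_1\omega,\pi_2\omega)$. The law of $(a,b)$ is described by
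$$
\frac1k\sum_{t=1}^kQ^{\otimes(t-1)}\otimes R\otimes Q^{\otimes(k-t)} .
$$
Split each factor $L^2(V)$ into constants and mean-zero functions. This decomposes $L^2(V^k)$ into orthogonal invariant subspaces, indexed by the set $S\subseteq[k]$ of mean-zero factors. For $S\ne\emptyset$, the $t$th tensor product has norm at most $1/k$ unless $S=\{t\}$, when its norm is at most $1$. The average therefore has norm at most $2/k$ on mean-zero functions. Consequently,
$$
\mathbb E|f_1(a)f_2(b)|\le\|f_1\|_1\|f_2\|_1+\tfrac2k\|f_1\|_2\|f_2\|_2. \tag{15}
$$

Now let $\|f_1\|_2,\|f_2\|_2,\|f_3\|_\infty\le1$. Replace $f_1$, and then $f_2$, by zero wherever its absolute value exceeds $k$. Each discarded piece has $L^1$ norm at most $1/k$ and $L^2$ norm at most $1$. By (15), each replacement changes $T_2$ by at most $3/k$. Hence
$$
\|T_2\|_{12}\le k^2\operatorname{val}(T_2)+6/k .
$$
In the unsatisfiable case this is at most $12k^2\varepsilon+6/k\le\delta$.

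**Step 4: $p$ parts and all pairs.** Add $p-3$ copies of the third part, each with the same projection as that part. This changes neither the value nor $\|\cdot\|_{12}$.

The product $T\otimes T'$ of two games has index set $\Omega\times\Omega'$, parts $V_j\times V_j'$, and sign $J(\omega)J'(\omega')$. It is the direct sum operation used by Chan [8]. Product functions give
$$
\operatorname{val}(T\otimes T')\ge\operatorname{val}(T)\operatorname{val}(T').
$$
Fixing $\omega'$, applying the definition of $\|T\|_{ij}$, and then using the Cauchy–Schwarz inequality in $\omega'$ gives
$$
\|T\otimes T'\|_{ij}\le\|T\|_{ij}.
$$

Let $T$ be the product of the $p!$ games obtained by permuting the parts of the extended game $T_2$. Its size is polynomial in $|\varphi|$. All its parts have the same size, which is at least $|\varphi|$, and the same constant degree.

In the satisfiable case, $\operatorname{val}(T)\ge(1-5\varepsilon)^{p!}\ge1-\delta$. In the unsatisfiable case, every pair $i\ne j$ plays the role of parts $1,2$ in some factor, so $\|T\|_{ij}\le\delta$. ∎
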